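# Alternating k-Pareto Sorting Maximizes Choice among All Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice offered by a set of items is the measure of its pairs in which neither item dominates the other. Sorting by $k$-Pareto optimality is known to maximize choice among down-sets of a given measure. We solve the problem among *all* measurable sets, for any number $d\ge2$ of independent continuous objectives. This is the continuous form of Kleitman's problem on comparable pairs. For every budget the optimal set is unique, and it is obtained by applying $k$-Pareto sorting alternately from below and from above. For two objectives the optimal sets are nested, so one sorting is optimal for all budgets. They are bounded by two hyperbolas when the budget is at least $\ln 2$, and by solutions of the Volterra lattice in general. We also find the optimal value and shape for small budgets and for many objectives. As a consequence, we determine asymptotically the least number of comparable pairs among $M$ points of the grid $\{1,\dots,n\}^d$ whenever $M/n^{d-1}\to\infty$.

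## 1 Introduction

A list of alternatives leaves a decision maker something to decide only if it contains trade-offs. Likewise, crossover in a multi-objective genetic algorithm has most to combine when neither parent dominates the other. Ruppert, Aleksandrova and Engel [1] quantified this by the *choice* of a set. They maximized it among *selections*, the sets that contain every item preferable to one of their members. For two independent uniform objectives their optimum is the region under a hyperbola.

On selections of a fixed size, choice is a linear function of the set, and the solution in [1] rests on this. The question of how much choice a set of given size can offer at all is a non-convex quadratic problem.

Its discrete form is classical. Kleitman [2] proved that in $\{0,1\}^d$ the number of comparable pairs is minimized by taking points as close as possible to the middle layer. Noel, Scott and Sudakov [3] and Balogh and Wagner [4] conjectured the same for larger grids of high dimension. The rule already fails in $\{0,\dots,16\}^2$ [4], and Balogh, Petříčková and Wagner [5] disproved the conjecture. Supersaturation bounds for grids appear in [3, 5, 6]. These works do not determine what should replace the middle layers.

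We answer this for the cube $[0,1]^d$ and, asymptotically, for grids with a long side.

1. For every dimension and budget we identify the optimal set and prove that it is unique (Section 3).
2. For two objectives we integrate the equation of its boundary and prove that the optimal sets are nested (Section 4.1).
3. We determine the optimum as the budget tends to zero and as the number of objectives tends to infinity (Section 4.2).
4. We transfer the results to finite grids (Section 5).

## 2 Maximizing Choice over All Subsets

### 2.1 Definitions

Applying the marginal distribution functions reduces $d\ge2$ independent continuous objectives to $Q=[0,1]^d$ with Lebesgue measure $|\cdot|$ and the coordinatewise order. Selections are the down-sets. We write $\mathbf 1=(1,\dots,1)$, and $e_i$ for the unit vectors.

A *density* is a measurable function $\rho:\mathbb R^d\to[0,1]$ that vanishes outside $Q$. Sets are identified with their indicators.

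**Definition 1.** For a bounded, compactly supported function $\rho$, put
$$\operatorname{po}^-_\rho(x)=\int_{y\le x}\rho,\qquad \operatorname{po}^+_\rho(x)=\int_{y\ge x}\rho,\qquad U_\rho=\operatorname{po}^-_\rho+\operatorname{po}^+_\rho,\qquad I(\rho)=\int\rho\operatorname{po}^-_\rho .$$

Thus $\operatorname{po}_A^-$ is the $k$-Pareto optimality of [1] relative to $A$, and $I(A)$ measures the comparable pairs in $A$. The choice of $A$ is $\operatorname{cho}(A)=|A|^2-2I(A)$, and its diversity is $\operatorname{cho}(A)/|A|^2$. For a density, the functions $\operatorname{po}^\pm_\rho$ are $1$-Lipschitz in the $\ell^1$ norm.

**Definition 2.** For $0<k<1$ and measurable $D,V\subseteq Q$, let
$$T_k^-(V)=\{x\in Q:\operatorname{po}^-_V(x)\le k\},\qquad T_k^+(D)=\{x\in Q:\operatorname{po}^+_D(x)\le k\}.$$
The pair $(D,V)$ is *$k$-balanced* if $D=T_k^-(V)$ and $V=T_k^+(D)$. *Alternating sorting* is the iteration
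$$V^{0}=Q,\qquad D^{j}=T_k^-(V^{j-1}),\qquad V^{j}=T_k^+(D^{j}).$$

The first set, $D^1=\{x_1\cdots x_d\le k\}$, is the optimal selection of [1].

### 2.2 The Unrestricted Maximum Choice Problem

**Problem.** Given a budget $0<m<1$, find all measurable $A\subseteq Q$ with $|A|\le m$ for which $\operatorname{cho}(A)$ is largest.

Choice increases under inclusion, so the optimal value is $m^2-2I_d(m)$, where
$$I_d(m)=\inf\{I(A):|A|=m\}.$$
We study it through the functional $J_k(\rho)=I(\rho)-k\int\rho$, which satisfies
$$J_k(\rho+\delta)-J_k(\rho)=\int\delta\,(U_\rho-k)+I(\delta).\tag{1}$$
The densities form a weak-\* compact set. On it, weak-\* convergence implies uniform convergence of the equi-Lipschitz functions $\operatorname{po}^-_\rho$. Hence $I$ is continuous and $J_k$ attains its minimum.

### 2.3 Example

Let $d=2$ and $\frac12\le c<1$, and put
$$D=\{x_1x_2\le c\},\qquad V=\{(1-x_1)(1-x_2)\le c\}.$$
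The complement of $V$ has area $1-c+c\ln c$ and lies in $[0,1-c]^2$. It therefore lies below every point with $x_1x_2\ge c$. At such points
$$\operatorname{po}^-_V(x)=x_1x_2-(1-c+c\ln c).$$
By monotonicity and symmetry, $(D,V)$ is $k$-balanced, with
$$k=2c-1-c\ln c,\qquad |D\cap V|=2c-1-2c\ln c.\tag{2}$$
These areas fill the interval $[\ln2,1)$.

## 3 The Unrestricted Maximum Choice Theorem

**Theorem 1.** *Let $d\ge2$. For each $0<k<1$ there is exactly one $k$-balanced pair $(D_k,V_k)$, and alternating sorting converges to it. Put $A_k=D_k\cap V_k$.*

*The map $k\mapsto|A_k|$ is an increasing homeomorphism of $(0,1)$. Up to null sets, $A_k$ is the only set of maximum choice for the budget $m=|A_k|$. Moreover, $I_d'(m)=k$.*

The proof has three stages. We write $J_k$ as a convex functional on intersections of a down-set and an up-set. We then minimize that functional. Finally, we show that no other density minimizes $J_k$.

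Write points of $Q$ as $(y,t)$ with $y\in[0,1]^{d-1}$. For measurable $f,g:[0,1]^{d-1}\to[0,1]$, define
$$G(f,g)=\frac12\iint_{y\le y'}\bigl(f(y')-g(y)\bigr)_+^2\,dy\,dy'-k\int(f-g).$$

**Integral Formula.** *Let $D$ be a down-set and $V$ an up-set of $Q$ with $|D\cup V|=1$. If $D=\{t\le f(y)\}$ and $V=\{t\ge g(y)\}$ up to null sets, then $J_k(D\cap V)=G(f,g)$.*

*Proof.* If $p\le q$ with $p\in V$ and $q\in D$, then both points lie in $D\cap V$. For fixed $y\le y'$, such pairs fill a triangle of area $\frac12(f(y')-g(y))_+^2$. Also $g\le f$ almost everywhere, so $|D\cap V|=\int(f-g)$. ∎

**Lemma 1.** *There is exactly one $k$-balanced pair. Its boundary functions $f_k,g_k$ are the uniform limits of those produced by alternating sorting. They are Lipschitz, satisfy $f_k-g_k\ge k$, and depend continuously on $k$ in the uniform norm. Up to null sets, $(f_k,g_k)$ is the only minimizer of $G$.*

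*Proof.* If $V=\{t\ge g(y)\}$, then $T_k^-(V)=\{t\le f(y)\}$, where $f(y)$ is the largest $t\le1$ such that
$$\operatorname{po}^-_V(y,t)=\int_{y'\le y}(t-g(y'))_+\,dy'\le k .$$
The integral is convex in $t$ and vanishes at $t=0$. Once it reaches $k$, its slope is therefore at least $k$. So the nonincreasing function $f$ is $1/k$-Lipschitz in the $\ell^1$ norm. For the same reason, replacing $(g,k)$ by $(\tilde g,\tilde k)$ changes $f$ by at most
$$\|f-\tilde f\|_\infty\le\frac{\|g-\tilde g\|_1+|k-\tilde k|}{\min(k,\tilde k)}.\tag{3}$$
The corresponding statements hold for $T_k^+$.

Both maps reverse inclusion, and $V^1\subseteq V^0$. Hence the sets $V^j$ decrease and the sets $D^j$ increase. Their boundary functions converge uniformly, and the limit is balanced by (3).

Let $(f,g)$ describe any balanced pair $(D,V)$. If $f(y)<1$, then
$$k=\operatorname{po}^-_V(y,f(y))\le(f(y)-g(y))_+,$$
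because $g$ is nonincreasing. The case $g(y)>0$ is symmetric, and in the remaining case $f(y)-g(y)=1$. Thus $f-g\ge k$.

For any competitor $(f+\varphi,g+\psi)$, convexity of $z\mapsto z_+^2$ gives
$$G(f+\varphi,g+\psi)-G(f,g)\ge\int\varphi\,\bigl[\operatorname{po}^-_V(y,f(y))-k\bigr]-\int\psi\,\bigl[\operatorname{po}^+_D(y,g(y))-k\bigr].$$
Both brackets are nonpositive. The first vanishes unless $f(y)=1$, where $\varphi\le0$. The second vanishes unless $g(y)=0$, where $\psi\ge0$. So $(f,g)$ minimizes $G$.

Suppose that the competitor is also a minimizer. Strict convexity of $z_+^2$ for $z>0$ gives $\varphi(y')=\psi(y)$ for almost all $y\le y'$ with $f(y')>g(y)$. This includes all sufficiently close pairs $y\le y'$. Apply it to two nearby small boxes, one above the other. It follows that $\varphi$ and $\psi$ are locally constant almost everywhere, and hence equal to a common constant.

We have $f=1$ near $y=0$ and $g=0$ near $y=\mathbf 1$. So the constant is both nonpositive and nonnegative. This proves both uniqueness statements. Continuity in $k$ follows from uniqueness, (3) and the Arzelà–Ascoli theorem. ∎

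In the Boolean lattice, Kleitman excluded sets with holes by compression. As noted in [5], it is unclear how to extend that argument to larger grids. We translate the holes instead.

**Lemma 2.** *Let $\rho$ minimize $J_k$ among densities. Then $\int\rho>k$, and $\rho=1_{D\cap V}$ almost everywhere for a down-set $D$ and an up-set $V$ that together cover almost all of $Q$.*

*Proof.* Write $P^\pm=\operatorname{po}^\pm_\rho$ and $U=U_\rho$.

*Step 1: first-order conditions.* By (1), almost everywhere in $Q$,
$$\rho=1\ \text{ where }U<k,\qquad \rho=0\ \text{ where }U>k.\tag{4}$$
Since $U(e_1)=0$, we have $\rho=1$ near $e_1$ in $Q$. Each interior point of $Q$ is incomparable with all points close enough to $e_1$, so $U<\int\rho$ in the interior. If $\int\rho\le k$, then (4) would give $\rho=1_Q$, which has mass $1>k$. Thus $U(\mathbf 1)=\int\rho>k$.

Consider the open subsets of $\mathbb R^d$
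$$V=\{P^->0\},\qquad D=\{P^+>0\},\qquad B=D\cap V\subseteq Q.$$
By the Lebesgue density theorem, $\rho=0$ almost everywhere outside $B$. On $Q\setminus(D\cup V)$ we have $U=0$, so this set is null by (4).

Every point of $V$ lies above a point with $U\le k$. Hence $P^+\le k$ on $\overline V$, and similarly $P^-\le k$ on $\overline D$. At each point of $\partial B$ one of $P^\pm$ vanishes, so
$$U\le k\quad\text{on }\partial B.\tag{5}$$

Put $h=1_B-\rho\ge0$. We must show that $h=0$. By (4), $U\ge k$ almost everywhere on $\{h>0\}$. For $x\in V$, define the depth
$$\tau(x)=\sup\{s:x-s\mathbf 1\in V\},$$
which is increasing in $x$. Let $h_t=h\,1_{\{\tau\le t\}}$.

*Step 2: holes near $\partial V$ are cheap to fill.* We claim that
$$\int h_t\,(U-k)=o(t^2)\qquad(t\downarrow0).\tag{6}$$
For $b\in\partial V$ and $s>0$ we have $U(b+s\mathbf 1)-k\le P^-(b+s\mathbf 1)\le ds$. Integrate along lines parallel to $\mathbf 1$. By dominated convergence, it suffices to prove that $(U(b+s\mathbf 1)-k)_+=o(s)$ for each $b\in\partial V$.

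This is clear if $P^+(b)<k$, so assume that $P^+(b)=k$. We have
$$P^-(b+s\mathbf 1)\le\sum_iP^-(b+se_i)+O(s^2),$$
and by symmetry it is enough to treat $i=d$. Write $b=(b',b_d)$, and put
$$Y_s=\{y\le b':(y,b_d+s)\in V\},\qquad Y=\bigcap_{s>0}Y_s.$$
For $y\in Y$ we have $P^+(y,b_d)\le k=P^+(b)$. So $\rho$ vanishes almost everywhere on the product of the open box between $y$ and $b'$ with $(b_d,\infty)$. These boxes cover the interior of $Y$. The boundary of $Y$ is null, since $Y$ is an up-set of $\{y\le b'\}$. Therefore
$$P^-(b+se_d)\le s\,|Y_s\setminus Y|=o(s),$$
which proves (6).

*Step 3: there are few such holes.* We claim that $\int h_t=o(t)$. Suppose not. Divide $Q$ into finitely many closed cubes of side at most $k/(4d)$. Along a sequence $t\downarrow0$, one fixed cube carries $h_t$-mass at least $ct$, with $c>0$. Almost everywhere on $\{h_t>0\}$ we have $P^+\ge k-dt$. So the top corner $v$ of this cube satisfies $P^+(v)>0$.

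There is $\kappa\in(0,1]$ such that, for all small $s>0$,
$$\int_{\{x\ge v,\ U\ge k-s\}}\rho\ge\kappa s.\tag{7}$$
This is clear if $\rho$ gives positive mass to $\{x\ge v,\ U\ge k\}$. Otherwise the box $[v,\mathbf 1]$ contains two closed balls of equal radius, with $U<k$ on one and $U>k$ on the other. Since $U$ is Lipschitz, each of the parallel segments joining them has a part of length at least a constant times $s$ on which $k-s<U<k$. Now (4) gives (7).

Fix $r\in(0,1)$. On $\{h_t>0\}$, the function $\tau(x)/t+\sum_i x_i$ takes values in $[0,d+1]$. By the pigeonhole principle there is a function $0\le C\le h_t$ with these properties:

- it vanishes outside the chosen cube;
- its mass is exactly $\lambda=crt/(d+2)$;
- the quantity $\tau(x)/t+\sum_ix_i$ varies by at most $r$ on $\{C>0\}$.

If $x\le y$ both lie in $\{C>0\}$, then $\|y-x\|_1\le r$ and $0\le\tau(y)-\tau(x)\le rt$. For given $x$, this confines $y$ to a set of volume $O(r^{d-1}\cdot rt)$. Hence $I(C)=O(r^{d-1})\lambda^2$. Choose $r$, independently of $t$, so that $I(C)\le\kappa\lambda^2/16$.

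Put $s=\lambda/4$. Take $0\le R\le\rho$ of mass $\kappa s$, carried by the set in (7). Then $\rho+C-R$ is a density, and all the mass of $C$ lies below all the mass of $R$. By (1) and (6),
$$J_k(\rho+C-R)-J_k(\rho)\le o(t^2)+\kappa s^2+I(C)+\tfrac12(\kappa s)^2-\kappa s\lambda\le o(t^2)-\tfrac3{32}\kappa\lambda^2 .$$
This is negative for small $t$, a contradiction.

The same argument applies at $\partial D$. So the points $x$ with $x+t\mathbf 1\notin B$ or $x-t\mathbf 1\notin B$ have $h$-mass $o(t)$.

*Step 4: translating the holes.* For $t$ of either sign, let $h^t(x)=h(x-t\mathbf 1)$ and $\rho^t=1_B-h^t$. Adding $h^t1_{B^c}$ to $\rho^t$ gives a density. The added function has mass $o(|t|)$ and is carried within distance $O(|t|)$ of $\partial B$. There $U_{\rho^t}=U+O(|t|)\le k+O(|t|)$, by (5). Hence (1) and minimality give $J_k(\rho)\le J_k(\rho^t)+o(t^2)$.

Since $I(h^t)=I(h)$, adding these inequalities for $t$ and $-t$ yields
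$$\int h(x)\bigl[U_B(x+t\mathbf 1)+U_B(x-t\mathbf 1)-2U_B(x)\bigr]dx\le o(t^2).\tag{8}$$
The bracket is $O(t)$, so the exceptional points of Step 3 contribute $o(t^2)$.

Now let $x$ and $x\pm t\mathbf 1$ lie in $B$, with $t>0$. On $B$ we have $\operatorname{po}_B^-(x)=|\{y\in V:y\le x\}|$. Its second difference is therefore
$$\bigl|\bigl((V-t\mathbf 1)\setminus V\bigr)\cap\{y\le x,\ y\not\le x-t\mathbf 1\}\bigr|\ge0 .$$
The second difference of $\operatorname{po}^+_B$ is nonnegative in the same way.

If $x-\varepsilon\mathbf 1\in V$ and $t<\varepsilon$, the displayed measure is at least $\varepsilon^{d-2}t^2$. To see this, fix $y_1\in(x_1-t,x_1)$ and $y_j\in(x_j-\varepsilon,x_j)$ for $j\ge3$. On the resulting line parallel to $e_2$, the segment of length $t$ just before the line enters $V$ belongs to the displayed set.

Dividing (8) by $t^2$ and applying Fatou's lemma now gives $h=0$. ∎

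*Proof of Theorem 1.* By the integral formula and the two lemmas, $A_k$ is the only minimizer of $J_k$ among densities. It is therefore the only minimizer of $I$ among sets of measure $m(k)=|A_k|$.

The function $m(k)$ is continuous by Lemma 1, and $m(k)>k$ by Lemma 2. Since $\operatorname{po}^-_{V_k}(\mathbf 1)\ge m(k)>k$, we have $f_k(\mathbf 1)<1$. Hence $m(k)<1$ and $k=\operatorname{po}^-_{V_k}(\mathbf 1,f_k(\mathbf 1))$. In particular, different values of $k$ give essentially different sets.

For $k<k'$, adding $J_k(A_k)<J_k(A_{k'})$ and $J_{k'}(A_{k'})<J_{k'}(A_k)$ gives $m(k)<m(k')$. Clearly $m(k)\to1$ as $k\to1$. As $k\to0$ we have $I(A_k)\le k\to0$. The only density with $I=0$ is zero, by the Lebesgue density theorem, so $m(k)\to0$ by compactness.

A set of measure less than $m(k)$ cannot have maximum choice. If it did, all its supersets of measure $m(k)$ would be optimal, contradicting uniqueness.

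Finally, $I_d(m')\ge I_d(m(k))+k\,(m'-m(k))$ for all $m'$. As $k$ depends continuously on $m$, this gives $I_d'(m(k))=k$. ∎

By uniqueness, $A_k$ is invariant under permutations of the coordinates, and $D_k=\mathbf 1-V_k$.

## 4 Further Theoretical Explorations

### 4.1 Two Objectives

Let $d=2$ and $m=|A_k|$. The function $F(x)=|A_k\cap\{x_1\le x\}|$ gives the rank of the value $x$ *within the chosen set*. It is $C^1$, with $F'=f_k-g_k\ge k$. Let $X:[0,m]\to[0,1]$ be its inverse, extended by $0$ to the left and by $1$ to the right.

**Theorem 2.**

**(a)** *We have $A_k=\{|F(x_1)+F(x_2)-m|\le k\}$ and*
$$X'(s)\,\bigl(X(s+k)-X(s-k)\bigr)=1\qquad(0\le s\le m).\tag{9}$$
*Given $m$, no other pair consisting of $k\in(0,m)$ and an increasing $C^1$ bijection $X:[0,m]\to[0,1]$, extended in this way, solves (9).*

**(b)** *If $m\ge\ln2$, then $A_k$ is the region between the two hyperbolas of Section 2.3. In general, write $m=Nk+r$ with $N$ an integer and $0\le r<k$. Then $X'$ is a positive combination of at most $\lceil (N+1)/2\rceil$ exponentials $e^{-\lambda s}$, $\lambda\ge0$, on $(0,r)$, and of at most $\lceil N/2\rceil$ of them on $(r,k)$. The remaining pieces of $X$ follow from $X(s+k)=X(s-k)+1/X'(s)$.*

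**(c)** *The sets $A_k$ increase with $k$. Hence there is one score $\sigma:Q\to[0,1]$ such that $A_k=\{\sigma\le k\}$ for every $k$.*

Part (a) says that Kleitman's rule is correct in the plane once ranks are computed inside the chosen set. Equation (9) scales a band kernel to a doubly stochastic one; band matrices are scaled in this way in [8]. The recursion in (b) is Wynn's confluent $\varepsilon$-algorithm [9].

*Proof of (a).* Use the coordinates $(x,y)=(x_1,1-x_2)$ and put $b=1-g_k$. By the symmetries of $A_k$, the set becomes $\{y\le b(x),\ x\le b(y)\}$. Balance means that
$$y\le b(x)\iff\Psi_k(x,y):=k-\int_0^y(b(y')-x)_+\,dy'\ge0.\tag{10}$$
When $y\le b(x)$, the integral is the area of the set to the lower right of $(x,y)$.

Both marginals have distribution function $F$. So the area to the lower right of $(x,y)$ minus the area to the upper left equals $F(y)-F(x)$. At $(x,b(x))$ the second area is zero. Thus (10) gives $F(b(x))=\min(F(x)+k,m)$, that is,
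$$b(X(s))=X(s+k).$$
The set is therefore $\{|F(x)-F(y)|\le k\}$. Since $F(1-y)=m-F(y)$, this is the stated description. The vertical section over $X(s)$ has length $X(s+k)-X(s-k)$. This length also equals $F'(X(s))=1/X'(s)$, which proves (9).

Conversely, let $(k,X)$ solve (9) and put $F=X^{-1}$. Both marginals of the band $\{|F(x)-F(y)|\le k\}$ have distribution function $F$. The same area identity gives (10), so the band comes from a balanced pair. Theorem 1 then determines $k$ and $X$. ∎

For the remaining parts, let $a=X'$ on $[0,m]$ and $a=0$ elsewhere. Put
$$u(s)=a(s)\,a(s+k),$$
which vanishes outside $[0,m-k]$.

*Proof of (b).* The first claim follows from (2) and Theorem 1.

Let $t$ range over $(0,r)$ with $n=N+1$, or over $(r,k)$ with $n=N$. Put $a_j(t)=a(t+(j-1)k)$ and $u_j=a_ja_{j+1}$, so that $u_0=u_n=0$. Differentiating (9) gives
$$a_j'=a_j(u_{j-1}-u_j),\qquad u_j'=u_j(u_{j-1}-u_{j+1}).$$
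This is the finite Volterra lattice, which we integrate by the method of Kac and van Moerbeke [10] and Moser [11].

Let $L$ be the symmetric $n\times n$ matrix with $L_{j,j+1}=\sqrt{u_j}$. Let $K$ be the antisymmetric matrix with $K_{j+2,j}=\frac12\sqrt{u_ju_{j+1}}$. All entries not determined by these rules are zero. Direct multiplication gives $L'=KL-LK$. So $L$ has an orthonormal basis of eigenvectors satisfying $\psi'=K\psi$, with constant eigenvalues $\zeta$.

The first row of $L^2\psi=\zeta^2\psi$ gives $\psi_1'=-\frac12(\zeta^2-u_1)\psi_1$. Since $a_1'=-u_1a_1$, we obtain
$$(a_1\psi_1^2)'=-\zeta^2a_1\psi_1^2.$$
The numbers $\psi_1^2$ sum to $1$ over the basis, so $a_1$ is a nonnegative combination of the functions $e^{-\zeta^2t}$. The spectrum of $L$ is symmetric about zero, so $\zeta^2$ takes at most $\lceil n/2\rceil$ values. ∎

Part (c) does not follow from the monotonicity of alternating sorting. Raising $k$ enlarges $T_k^-(V)$ for fixed $V$, while enlarging $V$ shrinks it. The next lemma shows that the first effect is stronger.

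**Lemma 3.** *Let $c\ge0$ and $\theta=\ln2$. If a bounded measurable function $\alpha$ on $[0,m-k]$ satisfies*
$$\alpha(s)=c-\int_{s-k}^{s+k}\alpha u,\tag{11}$$
*then $\alpha\ge c\,(1-\theta)/(1+\theta)$.*

*Proof.* Let $W=[t,t+k]$ and $w=\int_Wu$. We first show that $w\le\theta$. If $w>0$, then
$$\Delta_1=X(t+k)-X(t),\qquad \Delta_2=X(t+2k)-X(t+k)$$
are both positive. For almost all $s\in W$, equation (9) gives
$$u(s)\le\frac{X'(s)}{X(t+2k)-X(s)},\qquad u(s)\le\frac{X'(s+k)}{X(s+k)-X(t)}.$$
Integrating, $w\le\ln(1+\Delta_1/\Delta_2)$ and $w\le\ln(1+\Delta_2/\Delta_1)$. Hence $w\le\ln2$.

Put $\nu=\sup(-\alpha)_+$ and $M=\int_W\alpha u$. For $s\in W$, the interval $[s-k,s+k]$ contains $W$, and the rest of it has $u$-mass at most $2\theta-w$. So $\alpha(s)\le c-M+(2\theta-w)\nu$. Integrating against $u$ over $W$ gives
$$M\le\frac{w}{1+w}\bigl(c+(2\theta-w)\nu\bigr)\le\frac{\theta c}{1+\theta}+\theta^2\nu.$$
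Apply this to both halves of $[s-k,s+k]$ in (11):
$$\alpha(s)\ge c\,\frac{1-\theta}{1+\theta}-2\theta^2\nu .$$
Since $2\theta^2<1$, this forces $\nu=0$, and the lemma follows. ∎

*Proof of (c).* The zero set of $\Psi_k$ is the curve $q_s=(X(s),X(s+k))$, $0\le s\le m-k$.

Take any sequence $k_n\to k$ with $k_n>k$, and let $b_n$ be the corresponding boundary functions. Put
$$\varepsilon_n=k_n-k+\|b_n-b\|_1,\qquad\varphi_n=(b_n-b)/\varepsilon_n.$$
By Lemma 1, $\varepsilon_n\to0$. By (3) and symmetry, $|\varphi_n|\le1/k$. Pass to a subsequence on which $\varphi_n\to\varphi$ weak-\* and $(k_n-k)/\varepsilon_n\to c\ge0$.

The function $b$ takes each value below $1$ at most once. We may therefore linearize the integral in (10) by dominated convergence. For every $s\in[0,m-k]$,
$$\frac{\Psi_{k_n}(q_s)}{\varepsilon_n}\longrightarrow\alpha(s):=c-\int_{X(s-k)}^{X(s+k)}\varphi .\tag{12}$$

For $s<m-k$ and large $n$, the number $b_n(X(s))$ is the zero of $\Psi_{k_n}(X(s),\cdot)$. The derivatives $\partial_y\Psi_{k_n}$ converge uniformly to the continuous function $\partial_y\Psi_k$, and
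$$\partial_y\Psi_k(q_s)=-\bigl(X(s+2k)-X(s)\bigr)=-1/a(s+k).$$
Hence $\varphi_n(X(s))\to\alpha(s)a(s+k)$. For $x>X(m-k)$ we have $\Psi_k(x,1)>0$, so $\varphi_n(x)=0$ for large $n$.

Thus $\varphi_n\to\varphi$ almost everywhere, and consequently $c+\|\varphi\|_1=1$. Substituting the limit into (12) gives (11). If $c=0$, Lemma 3 applied to $\pm\alpha$ gives $\alpha=0$ and hence $\varphi=0$, a contradiction. So $c>0$ and $\alpha>0$.

We have shown that if $\Psi_k(q)=0$, then $\Psi_{k'}(q)$ cannot be negative along a sequence $k'\downarrow k$. Since $\Psi_k(q)$ is continuous in $k$, it stays nonnegative once it is nonnegative. So $V_k$ increases with $k$, and so does $D_k=\mathbf 1-V_k$. Take $\sigma(x)=\inf\{k:x\in A_k\}$, with $\inf\emptyset=1$. ∎

### 4.2 Small Budgets and Many Objectives

Let $\Phi$ be the standard normal distribution function. We use the *normal scores* $z_i=\Phi^{-1}(x_i)$ and put
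$$S(z)=\frac{z_1+\dots+z_d}{\sqrt d},\qquad H=\{S=0\},\qquad\mathbf n=\frac{\mathbf 1}{\sqrt d}.$$
The order is unchanged, and the measure now has the standard Gaussian density $\gamma$.

Elvey Price and Park [7] showed that uniform random antichains concentrate on $H$. These coordinates and the weight $\gamma^{(d-1)/d}$ used below both appear in their work.

**Theorem 3.**

**(a)** *For fixed $d\ge2$ and $m\to0$,*
$$I_d(m)\sim\frac{d^{d/2}}{(d+1)!}\Bigl(1-\frac1d\Bigr)^{d(d-1)/2}m^{d+1}.$$
*In normal scores, both boundaries of the optimal set converge locally uniformly to $H$.*

**(b)** *Fix $0<m<1$ and let $c=\Phi^{-1}\bigl(\frac{1+m}2\bigr)$. As $d\to\infty$,*
$$\sqrt d\;I_d(m)^{1/d}\longrightarrow c\sqrt{2e/\pi},$$
*and the optimal set differs from the slab $\{|S|\le c\}$ by a set of measure $o(1)$.*

Both proofs count comparable pairs along random increasing lines. This is a continuous version of the random chain method used in [3]. Let $\xi$ be uniform on the simplex $\{\xi\ge0,\ S(\xi)=1\}$, so that $\mathbb E\xi=\mathbf n$. The solid simplex $\{w\ge0,\ S(w)\le t\}$ has volume $d^{d/2}t^d/d!$. Throughout, $A=D\cap V$ is the optimal set of measure $m$.

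*Proof of (a).* Put
$$\beta=\gamma^{(d-1)/d},\qquad\omega=\int_H\beta=\Bigl(\frac d{d-1}\Bigr)^{(d-1)/2},\qquad C_d=\frac{d^{d/2}}{(d+1)!}.$$
The claim is that $I_d(m)\sim C_d\,m^{d+1}/\omega^d$.

For the upper bound, fix $R>0$ and consider
$$\{y+t\mathbf n:\ y\in H,\ \|y\|\le R,\ 0\le t\le\varepsilon\gamma(y)^{-1/d}\}.$$
As $\varepsilon\to0$, its measure is $(1+o(1))\varepsilon\omega_R$, where $\omega_R=\int_{H\cap\{\|y\|\le R\}}\beta$. The part of the set below $y+t\mathbf n$ lies in a simplex of volume $d^{d/2}t^d/d!$ and diameter $O(\varepsilon)$. So the set has $I\le(1+o(1))C_d\,\varepsilon^{d+1}\omega_R$. Letting $R\to\infty$ gives the upper bound.

For the lower bound, let $y\in H$. Almost surely $\xi$ has positive coordinates, and then the line $y+t\xi$ meets $A$ in a bounded interval $[t_0,t_1]$, where $t_0=t_0(y,\xi)$ is its entry time into $V$. Let $\ell$ be the integral of $\gamma$ over this interval and $\Gamma$ its maximum there. Then $m=\mathbb E\int_H\ell\,dy$. Polar coordinates for the difference of a comparable pair give
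$$I(A)=\frac{d^{d/2}}{(d-1)!}\,\mathbb E\int_H\iint_{t_0<s<t<t_1}\gamma(y+s\xi)\,\gamma(y+t\xi)\,(t-s)^{d-1}\,ds\,dt\,dy.$$
The difference $t-s$ is at least the mass between $s$ and $t$ divided by $\Gamma$. So the inner double integral is at least $\ell^{d+1}\Gamma^{1-d}/(d(d+1))$. Hölder's inequality gives
$$I(A)\ge C_d\,\frac{m^{d+1}}{\Omega^d},\qquad\Omega=\mathbb E\int_H\Gamma^{(d-1)/d}\,dy.\tag{13}$$

Since $\|\xi\|\le\sqrt d$,
$$\Gamma^{(d-1)/d}\le\beta(y+t_0\xi)+\sqrt d\int_{t_0}^{t_1}\|\nabla\beta(y+t\xi)\|\,dt .$$
The last term contributes $\sqrt d\int_A\|\nabla\beta\|\,dz$ to $\Omega$. This tends to zero with $m$, because $\|\nabla\beta\|/\gamma$ is integrable for the Gaussian measure. For the first term,
$$\int_H\beta(y+t_0\xi)\,dy=-\int_V\xi\cdot\nabla\beta\,dz.$$
This is linear in $\xi$, so its mean is its value at $\xi=\mathbf n$. Hence
$$\Omega\le\int_H\beta(y)\exp\Bigl(-\tfrac{d-1}{2d}\,t_0(y,\mathbf n)^2\Bigr)dy+o(1)\le\omega+o(1).\tag{14}$$
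Together with (13), this proves the asymptotic formula.

The upper bound and (13) also give $\Omega\ge\omega-o(1)$. So (14) forces $t_0(\cdot,\mathbf n)\to0$ locally in measure. The boundary of an up-set is a Lipschitz graph over $H$, with a constant depending only on $d$. The convergence is therefore locally uniform. The other boundary follows by symmetry. ∎

*Proof of (b).* Put $v(h)=(2\pi e)^{-d/2}d^{d/2}h^d/d!$. Stirling's formula gives $\sqrt d\,v(h)^{1/d}\to h\sqrt{e/(2\pi)}$.

For $h>2c$ and large $d$, the set $\{|S|\le h/2,\ \|z\|^2\ge d-d^{2/3}\}$ has measure greater than $m$. On it, $\gamma\le e^{o(d)}(2\pi e)^{-d/2}$. The part below any of its points lies in a simplex of volume $d^{d/2}h^d/d!$. Thus
$$I_d(m)\le e^{o(d)}v(h)\qquad\text{for every }h>2c.\tag{15}$$

Now suppose that $I_d(m)\le v(h_0)$ along a sequence of dimensions, and fix $h>h_0>0$. We show that $h\ge2c$.

Let $Z$ be standard Gaussian and let $\lambda^d$ be uniform on $[0,1]$, with $Z,\lambda,\xi$ independent. Then $W=\lambda h\xi$ is uniform on $\{w\ge0,\ S(w)\le h\}$, and $\mathbb E\|W\|^2\le2h^2$. So $\|Z+W\|^2\le d+d^{2/3}$ with probability $1-o(1)$. On that event, $\gamma(Z+W)\ge e^{-o(d)}(2\pi e)^{-d/2}$. If $Z$ and $Z+h\xi$ lie in $A$, so does $Z+W$. Therefore
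$$\mathbb P(Z\in A,\ Z+h\xi\in A)\le e^{o(d)}\frac{I(A)}{v(h)}+o(1)\longrightarrow0.\tag{16}$$

Write $\xi=\mathbf n+\eta$ with $\eta\in H$. Representing $\xi$ by normalized independent exponential variables shows that $\|\eta\|\to1$ in probability. From now on we condition on $\|\eta\|\le2$, which preserves (16). For an independent copy $\eta'$, permutation symmetry gives $\mathbb E\langle\eta,\eta'\rangle^2\le16/(d-1)$.

Write $Z=Y+T\mathbf n$ with $Y\in H$, and put $Z'=Y+T\xi$. Given $T=t$, the standard second moment computation for Gaussian shifts shows that:

- the likelihood ratio of $(Z',\xi)$ to $(Z,\xi)$ has second moment $\mathbb Ee^{t^2\|\eta\|^2}\le e^{4t^2}$;
- the likelihood ratio of $Z'$ to $Z$ has second moment $\mathbb Ee^{t^2\langle\eta,\eta'\rangle}\to1$.

Restrict $T$ to a large bounded interval and apply the Cauchy–Schwarz inequality. The first bound shows that (16) also holds for $Z'$. The second shows that the laws of $Z'$ and $Z$ are $o(1)$ apart in total variation.

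Let $\Lambda=\{t:Y+t\xi\in A\}$, an interval independent of $T$. The set $\Lambda'=\Lambda\setminus(\Lambda-h)$ is an interval of length at most $h$. Write $\gamma_1$ for the standard Gaussian measure on $\mathbb R$. By (16) for $Z'$, we have $\mathbb E\gamma_1(\Lambda\setminus\Lambda')\to0$. Hence
$$m=\mathbb E\gamma_1(\Lambda')+o(1)\le\gamma_1([-h/2,h/2])+o(1).\tag{17}$$
So $h\ge2c$. Together with (15), this proves the limit.

By (15), the argument applies along all dimensions for every $h>2c$. It therefore also applies when $h\downarrow2c$ slowly enough with $d$. Then (17) gives $\gamma_1(\Lambda')\to m$ in probability. An interval of length at most $2c+o(1)$ and Gaussian measure $m-o(1)$ must converge to $[-c,c]$. Thus $\mathbb E\gamma_1(\Lambda\triangle[-c,c])\to0$.

Since $S(Z')=T$, this says that $\mathbb P(Z'\in A\triangle\{|S|\le c\})\to0$. The same then holds for $Z$. ∎

## 5 Further Practical Explorations

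### 5.1 Objectives with Finitely Many Levels

Let $\operatorname{comp}(n,M)$ be the least number of unordered comparable pairs among $M$ distinct points of $\{1,\dots,n\}^d$. The function $I_d$ extends continuously to $I_d(1)=2^{-d}$.

**Corollary 1.** *Fix $d\ge2$ and put $m=M/n^d$. Then*
$$n^{2d}I_d(m)-M\le\operatorname{comp}(n,M)\le n^{2d}I_d(m+3d/n),$$
*where the upper bound assumes $m+3d/n<1$. Consequently,*
$$\operatorname{comp}(n,M)\sim n^{2d}I_d(M/n^d)\qquad\text{whenever }M/n^{d-1}\to\infty .$$
*If $n\to\infty$ and $m\to|A_k|$, every asymptotically optimal family differs in $o(n^d)$ points from the set of grid points in $nA_k$.*

*Proof.* Identify grid points with cells of side $1/n$ in $Q$. Interior points of distinct cells can be comparable only if the cells are. This gives the lower bound.

For the upper bound, let $A$ be the optimal set of measure $m+3d/n$. Take all cells $C$ for which both $C$ and $C+\mathbf 1/n$ lie in $A$.

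These cells cover every $x$ such that $x-\mathbf 1/n$ and $x+2\cdot\mathbf 1/n$ lie in $A$. On each line parallel to $\mathbf 1$, this omits at most $3/n$ of the parameter interval in $A$. The lines enter $Q$ through $d$ faces of unit area, so the omitted measure is at most $3d/n$. There are therefore at least $M$ cells.

If $C\le C'$ are among them, then all of $C$ lies below all of $C'+\mathbf 1/n$. So they form at most $n^{2d}I(A)$ comparable pairs.

The asymptotic formula follows from Theorem 3(a) when $m\to0$, and from continuity of $I_d$ otherwise. When $m\to1$, use the trivial upper bound $(n(n+1)/2)^d$.

Finally, asymptotically optimal families form a minimizing sequence for $J_k$. They converge weak-\* to its unique minimizer $A_k$. Weak-\* convergence of indicators to an indicator implies convergence in $L^1$. Since $\partial A_k$ is null, the last claim follows. ∎

### 5.2 Comparison with Selections and Middle Layers

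Let $d=2$ and $m\to0$. The formulas in [1] show that the best selection has diversity $1-(1+o(1))/\ln(1/m)$. By Theorem 3(a), the best set has diversity $1-(1+o(1))m/3$. The difference is the choice one gives up by insisting on keeping the most preferable items.

For $d=3$, a middle band $\{|x_1+x_2+x_3-\frac32|\le w/2\}$ with $w\to0$ has measure $m\sim\frac34w$ and
$$I\sim\frac34\cdot\frac{w^4}{24}\sim\frac8{81}m^4.$$
Theorem 3(a) gives $I_3(m)\sim\frac{\sqrt3}{27}m^4$. So thin middle bands contain about $54\%$ more comparable pairs than necessary.

## 6 Conclusion

For independent continuous objectives, the set of maximum choice is unique at every budget, and alternating $k$-Pareto sorting converges to it. With two objectives, the optimal sets are the initial segments of one sorting. With many objectives, they approach the initial segments of the sorting by the absolute sum of normal scores. The same sets solve Kleitman's problem asymptotically on grids of fixed dimension, for all sizes much larger than the largest antichain.

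We have not proved that the optimal sets are nested for a fixed $d\ge3$, and we give no convergence rate for alternating sorting. For planar budgets below $\ln2$, the finitely many constants in Theorem 2(b) are determined implicitly by (9). Dependent objectives will need a further idea, because Lemma 2 uses translation invariance.
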